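# On the worst-case length of the central path in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halická, de Klerk, and Roos proved that, under the interior point condition, the central path in semidefinite optimization converges, though not always to the analytic center of the optimal set. We determine how far it can travel before it converges. For problems with $n\times n$ matrices and a bounded feasible set, the worst-case ratio of the Euclidean length of the path to the diameter of the feasible set is $2^{\Theta(n^2)}$. The upper bound is a Bézout count. The lower bound is our main result, and it has no counterpart in linear optimization, where the ratio is at most $n2^n$. For all large $n$ we construct problems whose central path passes $2^{\Omega(n^2)}$ times back and forth between arbitrarily small neighborhoods of two optimal solutions. In other examples the optimal set is a disc, and the path comes within $2^{-\Omega(n^2)}$ of every point of the disc outside a rim of width $O(1/n)$. The construction also shows that a polygonal curve in a wide neighborhood of the path may need $2^{\Omega(n^2)}$ segments. The data of the examples range over many orders of magnitude.

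**Key words.** semidefinite optimization, interior point method, central path, arc length, positive semidefinite rank

**AMS subject classifications.** 90C51, 90C22

## 1. Introduction

Interior point methods for semidefinite optimization (SDO) reach the optimal set by tracking the central path. Halická, de Klerk, and Roos [9] proved that this path has a limit, and they gave an example in which the limit is not the analytic center of the optimal set. Their proof, by the curve selection lemma, does not say how much the path can move before it settles. In this paper we give a convergence theorem with a bound that is uniform in the data, and we show that the bound is optimal up to a constant factor in the exponent. The examples also strengthen the counterexample of [9]: a single central path can approach, and then leave, the neighborhoods of a very large number of optimal solutions.

We begin with notation and earlier work, and then state the results.

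### 1.1. The central path in SDO

Let $S^n$ be the space of real symmetric matrices of order $n$, let $S^n_+$ be its positive semidefinite cone, and put $N=n(n+1)/2$. For real matrices of equal size we write $A\bullet B=\operatorname{tr}(A^TB)$ and $\|A\|^2=A\bullet A$. Distances and lengths refer to this norm, and $\oplus$ denotes a block diagonal sum. A *problem of order $n$* is a pair

$$\text{(P)}\qquad \min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$\text{(D)}\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}$$

with $A_i,C\in S^n$. As in [9], we always require that the $A_i$ are linearly independent and that the *interior point condition* holds: there are feasible $X\succ0$ and $S\succ0$. The feasible set of (P) is denoted by $\mathcal P$.

For $\mu>0$ there is exactly one feasible pair $(X(\mu),S(\mu))$ with $X(\mu)S(\mu)=\mu I$. These pairs form the *central path*, which is analytic in $\mu$. The matrix $X(\mu)$ is the unique minimizer of

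$$C\bullet X/\mu-\ln\det X \tag{1}$$

over the positive definite matrices in $\mathcal P$; see [12, Chapter 3]. By the implicit function theorem it depends continuously on $(C,\mu)$.

We shall use two elementary facts. If $X,\hat X\in\mathcal P$ and $S$ is dual feasible, then

$$\hat X\bullet S=X\bullet S+C\bullet\hat X-C\bullet X. \tag{2}$$

If $\hat X\succeq0$ and $X\succ0$, then

$$\hat X\preceq(\hat X\bullet X^{-1})\,X. \tag{3}$$

Much of the work that followed [9] concerns the end of the path. The limit point was characterized by Sporre and Forsgren [15] and by Halická, de Klerk, and Roos [10]. Basu and Mohammad-Nezhad [3] proved convergence at the rate $O(\mu^{1/\gamma})$ with $\gamma=2^{O(m+n^2)}$, and in [4] they bounded the reparametrization that makes the path analytic at $\mu=0$. Weighted paths are treated in [13]. These results describe a given problem for sufficiently small $\mu$.

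Global upper bounds come from algebraic degree. The degree of the central curve is at most $2^{O(m+n^2)}$ [3], and it was determined for generic data in [11]. A large degree, however, does not force the real path to move.

The closest lower bounds that we know concern linear optimization (LO). Deza, Nematollahi, Peyghami, and Terlaky [6] made the path visit all vertices of a Klee–Minty cube, using exponentially many redundant inequalities. Allamigeon, Benchimol, Gaubert, and Joswig [1] obtained total curvature $2^{\Omega(n)}$, and a lower bound $2^{\Omega(n)}$ on the number of iterations, with $n$ inequalities. In LO, $2^{O(n)}$ iterations always suffice [2].

### 1.2. Length of the central path

Our first statement is a quantitative form of the convergence theorem [9, Theorem A.3].

**Theorem 1.1.** *Let $\ell$ be a linear function on $S^n\times S^n$, let $f(\mu)=\ell(X(\mu),S(\mu))$, and let $\bar\mu>0$. Then*

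$$\int_0^{\bar\mu}|f'(\mu)|\,d\mu\ \le\ \binom Nm\Big(\sup_{(0,\bar\mu]}f-\inf_{(0,\bar\mu]}f\Big)<\infty .$$

*Hence each of the curves $X(\mu)$ and $S(\mu)$, $0<\mu\le\bar\mu$, has length at most $2^{n^2}$ times its diameter, and converges as $\mu\downarrow0$. If the data are diagonal, then $\binom Nm$ may be replaced by $\binom nm$ and $2^{n^2}$ by $n2^n$.*

A bound of this order is to be expected from the degree estimates above. The proof is in the appendix. It adapts the Bézout counts used in [5] for the curvature of the LO path and in [7] for the optimality conditions of SDO.

The main result is that real central paths attain this order. Let

$$\mathcal F=\{\Xi\in S^2_+:\ \operatorname{tr}\Xi=1\}.$$

This is a disc with analytic center $I/2$. In the first example of [9] the optimal set is $\mathcal F\oplus0$, and the path converges to $\operatorname{diag}(0.4,0.6)\oplus0$. From now on $c=10^{-7}$, and $n_0$ is a sufficiently large absolute constant. We have not tried to optimize either.

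**Theorem 1.2.** *Let $n\ge n_0$ and $0<\epsilon<1$. Each of the following statements holds for some problem of order $n$ whose primal optimal set has the form $\mathcal F\oplus X_0$ and whose primal feasible set lies within distance $\epsilon$ of $\mathcal F\oplus0$.*

*(a) There are $\mu_1>\dots>\mu_T>0$, with $T\ge2^{cn^2}$, such that for all $\mu\in[\mu_i,\mu_i/\epsilon]$ the point $X(\mu)$ is within $\epsilon$ of*

$$\operatorname{diag}(0.6,0.4)\oplus X_0\quad(i\text{ odd}),\qquad\operatorname{diag}(0.4,0.6)\oplus X_0\quad(i\text{ even}).$$

*(b) The central path comes within $2^{-cn^2}$ of every optimal solution $\Xi\oplus X_0$ with $\Xi\succeq(4/n)I$.*

Let $\Lambda(n)$ be the supremum of the length of the primal central path divided by the diameter of $\mathcal P$, over all problems of order $n$ for which $\mathcal P$ is bounded and is not a single point.

**Corollary 1.3.** *For $n\ge n_0$ we have $2^{cn^2}\le\Lambda(n)\le2^{n^2}$.*

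Both quantities in Theorem 1.2(b) have the right order. If $X^*$ is optimal, then (2) gives $X^*\bullet X(\mu)^{-1}\le n$, and so $X^*\preceq nX(\mu)$ by (3). The leading $2\times2$ block of $X(\mu)$ is therefore always $\succeq I/n$, and a rim of width $\Omega(1/n)$ must be excluded. Moreover, a curve that comes within $\delta$ of every point of a fixed disc has length $\Omega(1/\delta)$ as $\delta\downarrow0$. By Theorem 1.1 the resolution cannot be finer than $2^{-O(n^2)}$.

The construction also applies to curves near the central path. For $0<\vartheta\le1$, let $\mathcal N(\vartheta)$ be the wide neighborhood consisting of the feasible pairs $X\succ0$, $S\succ0$ with $S\succeq\vartheta\mu X^{-1}$, where $\mu=X\bullet S/n$.

**Theorem 1.4.** *Let $n\ge n_0$ and $0<\vartheta\le1$. There are a problem of order $n$ and numbers $\mu'>\mu''>0$ such that every polygonal curve in $\mathcal N(\vartheta)$ from a pair with $X\bullet S\ge n\mu'$ to a pair with $X\bullet S\le n\mu''$ has at least $2^{cn^2}$ segments.*

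The ratio $\mu'/\mu''$ is enormous, so there is no conflict with the usual iteration bounds, which grow with its logarithm.

The examples rest on one factorization, which is proved in section 2. It lets a matrix of order $O(k)$ carry a binary counter with $k^2$ digits. In section 3 we make the central path run through all states of this counter.

## 2. A semidefinite factorization of small order

Fix $k\ge1$, and put $M=k^2$ and $\Omega=\{0,1\}^M$. We order $\Omega$ lexicographically. A *kernel* is a real function $K(u,v)$ on $\Omega\times\Omega$, which we also regard as a matrix. Its *positive semidefinite rank* $\operatorname{prk}K$ is the least $d$ for which

$$K(u,v)=Y_u\bullet Z_v\quad\text{with}\quad Y_u,Z_v\in S^d_+.$$

The link between such factorizations and semidefinite descriptions of convex sets is due to Gouveia, Parrilo, and Thomas [8], following Yannakakis [17].

The positive semidefinite rank is subadditive. It does not change when $K$ is multiplied by $\phi(u)\psi(v)$ with $\phi,\psi>0$. If $\Phi_i(u)$ and $\Psi_i(v)$ are matrices of order $r$, then

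$$\operatorname{prk}\Big\|\sum_{i=1}^q\Phi_i(u)\Psi_i(v)\Big\|^2\le qr. \tag{4}$$

Indeed, the sum is a single product $\Phi(u)\Psi(v)$ with inner dimension $qr$, and $\|\Phi\Psi\|^2=(\Phi^T\Phi)\bullet(\Psi\Psi^T)$.

We need two lemmas. The first uses the standard device of a minor of maximal volume.

**Lemma 2.1.** *If $|K|\le\gamma$ entrywise and $\operatorname{rank}K\le d^2$, then $\operatorname{prk}(d^3\gamma-K)\le2d$.*

*Proof.* Among the minors of order $\operatorname{rank}K$ choose one of largest absolute value, and let $v^1,v^2,\dots$ index its columns. By Cramer's rule,

$$K(u,v)=\sum_iK(u,v^i)\,q_i(v),\qquad |q_i(v)|\le1.$$

Arrange the numbers $K(u,v^i)$ and $q_i(v)$ in $d\times d$ matrices $P_u$ and $Q_v$, filling up with zeros. Then $K(u,v)=P_u\bullet Q_v$, $\|P_u\|\le d\gamma$, and $\|Q_v\|\le d$. The matrices

$$Y_u=\begin{bmatrix}d\gamma I&P_u\\P_u^T&d\gamma I\end{bmatrix},\qquad Z_v=\frac12\begin{bmatrix}dI&-Q_v\\-Q_v^T&dI\end{bmatrix}$$

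are positive semidefinite, and $Y_u\bullet Z_v=d^3\gamma-K(u,v)$. $\square$

The second lemma places $k^2$ scalar products inside one product of matrices of order $4k$, in such a way that only products involving an earlier index can disturb a given one. It is similar in spirit to Strassen's degeneration of matrix multiplication into quadratically many independent products [16].

**Lemma 2.2.** *There are real matrices $T_1,\dots,T_M$ and orthonormal matrices $H_1,\dots,H_M$, all of order $4k$, such that the numbers $\lambda_{efg}=H_e\bullet(T_fT_g)$ satisfy*

$$\lambda_{eee}=1,\qquad\lambda_{efg}=0\quad\text{if } f,g\ge e\text{ and }(f,g)\ne(e,e).$$

*Proof.* Let $D=\operatorname{diag}(2,2^2,\dots,2^{4k})$. Let $J$ have ones on the first superdiagonal and zeros elsewhere, so that $JD=2DJ$. The matrices $D^iJ^j$, $0\le i,j<2k$, are linearly independent. To see this, note that different values of $j$ occupy different diagonals. For fixed $j$ the relevant diagonal has more than $2k$ entries, and these form a Vandermonde system.

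List $\{0,\dots,k-1\}^2$ in decreasing lexicographic order as $\omega_1>\dots>\omega_M$, and put $T_e=D^iJ^j$ for $\omega_e=(i,j)$. Then $T_fT_g$ is a positive multiple of the matrix $D^iJ^j$ with $(i,j)=\omega_f+\omega_g$. If $f,g\ge e$ and $(f,g)\ne(e,e)$, then $\omega_f+\omega_g<2\omega_e$. Hence $T_e^2$ does not belong to

$$\mathcal V_e=\operatorname{span}\{T_fT_g:\ f,g\ge e,\ (f,g)\ne(e,e)\}.$$

Let $H_e$ be the normalized component of $T_e^2$ orthogonal to $\mathcal V_e$. For $e'<e$ we have $H_e\in\mathcal V_{e'}$, so the $H_e$ are orthonormal. Finally, $H_e\bullet T_e^2>0$, and we rescale $T_e$ to make this number equal to one. $\square$

The essential point in the next statement is that $\gamma$ does not depend on $R$. The proof uses widely separated scales, as does the construction in [1].

**Proposition 2.3.** *There is a number $\gamma=\gamma(k)>0$ with the following property. For every $R\ge2$ there is a function $x:\Omega\to[1,\infty)$ such that $x(u)\ge Rx(v)$ whenever $u>v$, and*

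$$\operatorname{prk}\Big(\gamma\big(E^4+E^{-4}\big)-R\|u-v\|^2\Big)\le460k,\qquad\text{where } E=\frac{x(u)}{x(v)}.$$

*Proof.* We use parameters $t_1,\dots,t_M>1$ and $\rho_1\ge\dots\ge\rho_M=1$, to be chosen in Step 2. Put

$$s_j(u)=\prod_{i>j}t_i^{u_i}\ge1,\qquad x=s_0,\qquad\theta_j=t_j^{u_j-v_j},\qquad\pi_j=\theta_1\cdots\theta_j=E\,\frac{s_j(v)}{s_j(u)}.$$

For $1\le j\le M$ define

$$\Delta_j=\frac{\rho_j(\pi_j-1)}{s_j(v)}=\rho_j\Big(\frac{E}{s_j(u)}-\frac1{s_j(v)}\Big). \tag{5}$$

This kernel vanishes when the first $j$ digits of $u$ and $v$ agree. We shall write $\Delta_j^2+R(u_j-v_j)^2$ as a multiple of $\Delta_{j-1}$ plus bounded multiples of powers of $E$, and then combine all $M$ identities by means of Lemma 2.2.

*Step 1: an identity for one digit.* Put $\sigma_j=\rho_j^2/s_j(v)^2$, and consider the Laurent polynomials

$$\chi_j(\xi)=\frac{\xi+\xi^{-1}-2}{t_j+t_j^{-1}-2},\qquad g_j(\xi)=\big(\sigma_j(\xi-1)^2+R\big)\chi_j(\xi),\qquad h_j(\xi)=\sigma_j(\xi-1)^2-g_j(\xi).$$

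They involve only the powers $\xi^{-1},\dots,\xi^3$, and their coefficients do not depend on $u$. Since $\theta_j\in\{1,t_j,t_j^{-1}\}$, we have

$$\chi_j(\theta_j)=(u_j-v_j)^2,\qquad(\theta_j-1)^2\big(1-\chi_j(\theta_j)\big)=0.$$

Thus $h_j(\theta_j)=-R(u_j-v_j)^2$. As $\Delta_j^2=\sigma_j(\pi_j-1)^2$, it follows that

$$\Delta_j^2+R(u_j-v_j)^2=g_j(\pi_j)+\big(h_j(\pi_j)-h_j(\theta_j)\big). \tag{6}$$

*Step 2: choice of the parameters.* We choose $t_M,\rho_{M-1},t_{M-1},\dots,\rho_1,t_1$ in this order. Suppose that $\rho_j$ and $t_{j+1},\dots,t_M$ are known. Substituting $\pi_j=Es_j(v)/s_j(u)$ gives

$$g_j(\pi_j)=\sum_{l=-1}^3E^lB_{jl}(u,v).$$

Each $B_{jl}$ is a kernel of rank at most one. It equals $(t_j+t_j^{-1}-2)^{-1}$ times a kernel that is already determined. Choose $t_j\ge R\prod_{i>j}t_i$ so large that $|B_{jl}|\le1$ for all $l$.

If $j=1$, then $\pi_1=\theta_1$, and the last bracket in (6) is zero. If $j\ge2$, we expand that bracket by

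$$\pi_j^{-1}-\theta_j^{-1}=-(\pi_j-\theta_j)\pi_j^{-1}\theta_j^{-1},\qquad\pi_j^i-\theta_j^i=(\pi_j-\theta_j)\sum_{l=0}^{i-1}\pi_j^l\theta_j^{i-1-l}\quad(i=1,2,3).$$

This produces seven terms, in which $\pi_j$ has the exponents $(l_1,\dots,l_7)=(-1,0,0,1,0,1,2)$. Whatever the remaining parameters are,

$$\pi_j-\theta_j=\theta_j(\pi_{j-1}-1)=\theta_js_{j-1}(v)\,\Delta_{j-1}/\rho_{j-1}.$$

Consequently

$$h_j(\pi_j)-h_j(\theta_j)=\frac{\Delta_{j-1}}{\rho_{j-1}}\sum_{\nu=1}^7E^{l_\nu}\tilde\alpha_\nu(u)\tilde\beta_\nu(v),$$

where the functions $\tilde\alpha_\nu$ and $\tilde\beta_\nu$ are determined by $R,\rho_j,t_j,\dots,t_M$. Choose $\rho_{j-1}\ge\rho_j$ so large that

$$\alpha_{j-1,\nu}=\rho_{j-1}^{-1/2}\tilde\alpha_\nu\qquad\text{and}\qquad\beta_{j-1,\nu}=\rho_{j-1}^{-1/2}\tilde\beta_\nu$$

are bounded in absolute value by $1/\rho_j$. This completes the recursive choice.

Put $\alpha_{M\nu}=\beta_{M\nu}=0$. All the functions $\alpha_{f\nu},\beta_{g\nu}$ are bounded by one, and

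$$\rho_e\,|\alpha_{f\nu}(u)\beta_{g\nu}(v)|\le1\qquad\text{if }\min(f,g)<e. \tag{7}$$

If $u>v$ and $j$ is the first digit in which they differ, then $E\ge t_j/\prod_{i>j}t_i\ge R$, as required. Summing (6) over $j$, we obtain

$$\sum_{e=1}^M\Delta_e^2+R\|u-v\|^2=\sum_{j,l}E^lB_{jl}+\sum_{\nu=1}^7E^{l_\nu}\sum_{e=1}^M\Delta_e\,\alpha_{e\nu}(u)\beta_{e\nu}(v). \tag{8}$$

*Step 3: passing to matrices.* With the matrices of Lemma 2.2, put

$$\Phi_\nu(u)=\sum_f\alpha_{f\nu}(u)T_f,\qquad\Psi_\nu(v)=\sum_g\beta_{g\nu}(v)T_g,$$

$$\Delta=\sum_e\Delta_eH_e,\qquad\Gamma=\sum_{\nu=1}^7E^{l_\nu}\Phi_\nu(u)\Psi_\nu(v).$$

By (5), $\Delta=E\,U(u)-U(v)$, where $U(u)=\sum_e\rho_eH_e/s_e(u)$. Thus $\Delta-\Gamma/2$ is a sum of nine products of a matrix depending on $u$ and a matrix depending on $v$. By (4),

$$\operatorname{prk}\|\Delta-\Gamma/2\|^2\le36k. \tag{9}$$

We have $\|\Delta\|^2=\sum_e\Delta_e^2$ and

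$$\Delta\bullet\Gamma=\sum_\nu E^{l_\nu}\sum_{e,f,g}\lambda_{efg}\,\Delta_e\,\alpha_{f\nu}(u)\beta_{g\nu}(v).$$

By Lemma 2.2, the triples with $\min(f,g)\ge e$ contribute exactly the last sum in (8). By (5), the other triples contribute $\sum_\nu E^{l_\nu}(EK'_\nu-K''_\nu)$, where

$$K'_\nu=\sum_{\min(f,g)<e}\lambda_{efg}\frac{\rho_e\alpha_{f\nu}(u)}{s_e(u)}\,\beta_{g\nu}(v),\qquad K''_\nu=\sum_{\min(f,g)<e}\lambda_{efg}\,\alpha_{f\nu}(u)\,\frac{\rho_e\beta_{g\nu}(v)}{s_e(v)}.$$

Grouping the first sum by $g$ and the second by $f$ shows that these kernels have rank at most $M$. By (7), they are bounded by $\sum|\lambda_{efg}|$.

Next, $\|\Gamma\|^2$ is the sum of the 49 kernels

$$E^{l_\nu+l_{\nu'}}\,\big(\Phi_{\nu'}(u)^T\Phi_\nu(u)\big)\bullet\big(\Psi_{\nu'}(v)\Psi_\nu(v)^T\big).$$

In each of them, the factor multiplying the power of $E$ has rank at most $(4k)^2=16M$ and is bounded by $(\sum_f\|T_f\|)^4$. Using (8), we conclude that

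$$\begin{aligned}\|\Delta-\Gamma/2\|^2+R\|u-v\|^2&=\sum_{j,l}E^lB_{jl}-\sum_\nu E^{l_\nu}(EK'_\nu-K''_\nu)+\tfrac14\|\Gamma\|^2\\&=\sum_{l=-2}^4E^lK_l.\end{aligned} \tag{10}$$

Here $\operatorname{rank}K_l\le(1+14+49\cdot16)M\le(29k)^2$, and $|K_l|\le\gamma_0$ for a number $\gamma_0>0$ that depends only on $k$.

*Step 4: conclusion.* Put $\gamma_1=(29k)^3\gamma_0$ and $\gamma=7\gamma_1$. By (10),

$$\begin{aligned}\gamma(E^4+E^{-4})-R\|u-v\|^2={}&\|\Delta-\Gamma/2\|^2+\sum_{l=-2}^4E^l(\gamma_1-K_l)\\&+\gamma_1\sum_{l=-2}^4(E^4+E^{-4}-E^l).\end{aligned}$$

The first term is covered by (9). By Lemma 2.1, the second has positive semidefinite rank at most $7\cdot58k$. The third equals $\gamma_1E^{-4}\varphi(\sqrt E)$, where

$$\varphi(\xi)=\sum_{l=-2}^4(\xi^{16}+1-\xi^{2l+8}).$$

This polynomial is nonnegative on $\mathbb R$, so it is a sum of two squares of polynomials of degree at most eight. By (4) with $r=1$ and $q=9$, the third term has positive semidefinite rank at most 18. The total is $442k+18\le460k$. $\square$

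## 3. Examples with long central paths

We now identify $\Omega$ with the set of $k\times k$ matrices with entries 0 and 1. Fix integers $p\ge1$ and $n\ge462k+p+6$. Fix also an affine map $G:\mathbb R^{k\times k}\to S^2$ with $\operatorname{tr}G\equiv1$, such that

$$\Omega_G=\{v\in\Omega:\ G(v)\succ0\}$$

is nonempty. Let $\hat G(\tau,V)$ be the linear map that equals $\tau\big(I-G(V/\tau)\big)$ for $\tau\ne0$. A $2\times2$ matrix $G$ of trace one has adjugate $I-G$, so $\hat G(1,v)\succ0$ for $v\in\Omega_G$.

Given $R\ge2$, take $\gamma$ and $x$ from Proposition 2.3, and put $w_v=x(v)^4$ and $\mu_v=w_v^2$. The numbers $\mu_v$ increase strictly with $v$. Choose a factorization

$$\gamma\Big(\frac{w_u}{w_v}+\frac{w_v}{w_u}\Big)-R\|u-v\|^2=Y_u\bullet Z_v,\qquad Y_u,Z_v\in S^d_+, \tag{11}$$

with $d\le460k$ minimal. Then $\sum_uY_u\succ0$ and $\sum_vZ_v\succ0$. Otherwise, compressing all factors to the range of the singular sum would lower $d$.

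The variables of our problem are $\Xi\in S^2$, $V\in\mathbb R^{k\times k}$, $W\in S^k$, $Y\in S^d$, and scalars $z,\tau,\kappa$. With $\bar\kappa=2\max_v\mu_v$, we **minimize $\kappa$** subject to

$$X=\begin{bmatrix}\Xi&zI_2\\zI_2&\hat G(\tau,V)\end{bmatrix}\oplus zI_p\oplus\begin{bmatrix}\tau I_k&V\\V^T&W\end{bmatrix}\oplus Y\oplus\begin{bmatrix}\kappa&0\\0&\bar\kappa-\kappa\end{bmatrix}\oplus I\ \succeq0, \tag{12}$$

$$\operatorname{tr}\Xi=1, \tag{13}$$

$$Y\bullet Z_v+R\big(\operatorname{tr}W-2V\bullet v+\tau\|v\|^2\big)=\gamma\Big(\frac\kappa{w_v}+w_v\Big)\qquad(v\in\Omega). \tag{14}$$

The last identity block, which may be empty, brings the order of $X$ to $n$. The pattern (12) and the conditions (13), (14) are linear equations in the entries of $X$. Keeping a maximal independent subset of them gives the form (P).

For $u\in\Omega$, let $X^u$ be the matrix (12) with

$$\Xi=I/2,\quad z=0,\quad\tau=w_u,\quad V=w_uu,\quad W=w_uu^Tu,\quad Y=w_uY_u,\quad\kappa=\mu_u.$$

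Multiplying (11) by $w_u$ shows that $X^u$ satisfies (14). All its blocks are positive semidefinite, except possibly the first. In particular, $X^u$ is feasible if $u\in\Omega_G$.

**Lemma 3.1.** *The feasible set of (12)–(14) is compact, and the interior point condition holds for every linear objective.*

*Proof.* Take a convex combination of all the $X^u$ with positive weights, placing nearly all the weight on one element of $\Omega_G$. Then $\hat G\succ0$, $Y\succ0$, and $0<\kappa<\bar\kappa$. The third block is a positive combination of the matrices $[\,I\ \ u\,]^T[\,I\ \ u\,]$. It is positive definite, as the terms $u=0$ and $u=I$ show. Increasing $z$ slightly gives a feasible $X\succ0$.

The bracket in (14) is the inner product of the third block with $[\,-v^T\ \ I\,]^T[\,-v^T\ \ I\,]$. The sum of these matrices over $v$ is again positive definite. Since $0\le\kappa\le\bar\kappa$, summing (14) over $v$ therefore bounds $Y$ and the third block. The first block and (13) then bound $\Xi$ and $z$.

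It follows that no nonzero $X\succeq0$ satisfies $A_i\bullet X=0$ for all $i$. By separation, the span of the $A_i$ contains a positive definite matrix. Hence (D) is strictly feasible for every $C$. $\square$

The next lemma says that $V/\tau$ acts as a counter driven by the duality gap.

**Lemma 3.2.** *Let $v\in\Omega_G$ and $0<\epsilon<1$. If $(X,S)\in\mathcal N(\vartheta)$ and $\mu=X\bullet S/n$ lies in $[\mu_v,\mu_v/\epsilon]$, then*

$$\|V/\tau-v\|^2\le\frac{\gamma(n+2)^2}{\vartheta\epsilon R}. \tag{15}$$

*Proof.* By (2),

$$0\le X^v\bullet S=n\mu+\mu_v-\kappa.$$

Hence both $\kappa$ and $X^v\bullet S$ are at most $(n+1)\mu$. Since $S\succeq\vartheta\mu X^{-1}$, we get $X^v\bullet X^{-1}\le(n+1)/\vartheta$. Comparing diagonal entries in (3) yields

$$\tau\ge\vartheta w_v/(n+1).$$

The third block of $X$ gives $\operatorname{tr}W\ge\|V\|^2/\tau$. As $Y\bullet Z_v\ge0$, equation (14) for this $v$ implies

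$$R\tau\|V/\tau-v\|^2\le\gamma\Big(\frac{(n+1)\mu}{w_v}+w_v\Big)\le\frac{\gamma(n+2)w_v}{\epsilon}.$$

The two estimates together prove (15). $\square$

The first two blocks of (12) transfer the state of the counter to $\Xi$. The mechanism is that of the counterexamples in [9], where small variables change the weights in the barrier function for the large ones. Here the effect can be computed exactly.

**Lemma 3.3.** *At every point of the central path of (12)–(14),*

$$\Xi=\frac{2I+p\,G(V/\tau)}{p+4}.$$

*Proof.* Fix all variables except $\Xi$ and $z$ at their central values. By (1), the pair $(\Xi,z)$ maximizes

$$\ln\det(\Xi-z^2\hat G^{-1})+p\ln z$$

subject to (13), $z>0$, and $\Xi\succ z^2\hat G^{-1}$. Put $\zeta=z^2\operatorname{tr}\hat G^{-1}$. For fixed $z$, the matrix $\Xi-z^2\hat G^{-1}$ has trace $1-\zeta$, so its determinant is largest when it equals $(1-\zeta)I/2$. It remains to maximize $2\ln(1-\zeta)+(p/2)\ln\zeta$, which gives $\zeta=p/(p+4)$. Finally, the adjugate formula gives $\hat G^{-1}/\operatorname{tr}\hat G^{-1}=G(V/\tau)$. Thus $\Xi=(1-\zeta)I/2+\zeta G(V/\tau)$. $\square$

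For $v\in\Omega_G$ put $\Xi_v=(2I+pG(v))/(p+4)$.

**Proposition 3.4.** *For every $\epsilon\in(0,1)$ there are a problem of order $n$, a matrix $X_0\in S^{n-2}_+$, and positive numbers $\mu_v$, strictly increasing in $v$, such that:*

*(i) the primal feasible set lies within distance $\epsilon$ of $\mathcal F\oplus0$;*

*(ii) the primal optimal set is $\mathcal F\oplus X_0$;*

*(iii) $\|X(\mu)-\Xi_v\oplus X_0\|\le\epsilon$ for all $v\in\Omega_G$ and $\mu\in[\mu_v,\mu_v/\epsilon]$.*

*Proof.* The central path lies in $\mathcal N(1)$, and $\gamma$, $n$, and $G$ do not depend on $R$. By Lemmas 3.2 and 3.3 we can fix $R$ so large that the leading $2\times2$ block of $X(\mu)$ satisfies

$$\|\Xi(\mu)-\Xi_v\|\le\epsilon/4\qquad(v\in\Omega_G,\ \mu_v\le\mu\le\mu_v/\epsilon). \tag{16}$$

Next replace the objective by $\kappa+\eta z+L(\tau,V,W,Y,\kappa)$, where $\eta>0$ and $L$ is linear. A feasible solution remains feasible if $z$ is set to zero and $\Xi$ is replaced by any element of $\mathcal F$. The optimal solutions therefore have $z=0$ and arbitrary $\Xi\in\mathcal F$, while the other variables minimize $\kappa+L$ over a compact convex set. For almost every $L$ this minimizer is unique, because the support function of the set is differentiable almost everywhere. The optimal set is then $\mathcal F\oplus X_0$ for some $X_0$.

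The intervals in (16) are compact and finite in number. By continuity, we can take $\eta$ and such an $L$ so small that (16) holds for the new path with $\epsilon/2$ in place of $\epsilon/4$.

Finally, apply the change of variables $X\mapsto QXQ$ with $Q=I_2\oplus\delta I_{n-2}$ and $\delta>0$. It changes (1) by a constant, so it maps the central path to the central path. It fixes $\Xi$ and preserves the form of the optimal set. By compactness, for small $\delta$ every feasible point of the new problem is within $\epsilon/4$ of its own $\Xi\oplus0$. This gives (i), as well as $\|X_0\|\le\epsilon/4$ for the rescaled $X_0$. Statement (iii) follows from the triangle inequality. $\square$

In the remaining proofs we take $k=\lfloor n/1000\rfloor$ and $p\le\lceil n/2\rceil$. Then $n\ge462k+p+6$ for $n\ge n_0$, and $M=k^2=(1+o(1))\,10^{-6}n^2$.

*Proof of Theorem 1.2.* For (a), let $p=1$ and

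$$G(v)=\operatorname{diag}(g,1-g),\qquad g=\frac\epsilon4+\Big(1-\frac\epsilon2\Big)v_M,$$

where $v_M$ is the last digit of $v$. Then $\Omega_G=\Omega$ and $\Xi_v=0.4I+0.2G(v)$. This matrix is within $\epsilon/2$ of $\operatorname{diag}(0.6,0.4)$ if $v_M=1$, and within $\epsilon/2$ of $\operatorname{diag}(0.4,0.6)$ if $v_M=0$. When $\Omega$ is listed in decreasing order, the last digit alternates, starting with 1. Proposition 3.4 with $\epsilon/2$ in place of $\epsilon$ proves (a), with $T=2^M$.

For (b), let $p=\lceil n/2\rceil$, $h=\lfloor M/2\rfloor$, and

$$G(v)=\frac12I+\begin{bmatrix}g_1&g_2\\g_2&-g_1\end{bmatrix},\qquad g_1=-\frac12+\sum_{i=1}^h2^{-i}v_i,\qquad g_2=-\frac12+\sum_{i=1}^h2^{-i}v_{h+i}.$$

In the coordinates $(g_1,g_2)$, the set $\mathcal F$ is the closed disc of radius $1/2$. The matrices $G(v)$, $v\in\Omega_G$, are the points of the grid $2^{-h}\mathbb Z^2$ in its interior. Rounding each nonzero coordinate strictly toward zero shows that every element of $\mathcal F$ is within $2^{1-h}$ of one of these matrices.

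Let $\Xi\in\mathcal F$ satisfy $\Xi\succeq(4/n)I$. Since $2/(p+4)\le4/n$, we have $\Xi=(2I+pG_0)/(p+4)$ for some $G_0\in\mathcal F$. Hence $\Xi$ is within $2^{1-h}$ of some $\Xi_v$. Apply Proposition 3.4 with $\min(\epsilon,2^{-h})$ in place of $\epsilon$. The path then comes within $3\cdot2^{-h}\le2^{-cn^2}$ of $\Xi\oplus X_0$. $\square$

*Proof of Corollary 1.3.* The upper bound follows from Theorem 1.1 by letting $\bar\mu\to\infty$. For the lower bound take the example for Theorem 1.2(a) with $\epsilon=0.01$. Its feasible set has diameter at most $\sqrt2+0.02<3/2$. Consecutive points $X(\mu_i)$ are at distance at least $0.2\sqrt2-0.02>1/4$. Therefore $\Lambda(n)\ge(2^M-1)/6\ge2^{cn^2}$. $\square$

*Proof of Theorem 1.4.* Use the problem (12)–(14) with $p=1$ and $G\equiv I/2$, so that $\Omega_G=\Omega$. Take $\epsilon=1/2$, and choose $R$ so that the right-hand side of (15) is less than $1/4$. Let $V_M$ be the entry of $V$ that corresponds to the last digit. At every pair in $\mathcal N(\vartheta)$ with $X\bullet S=n\mu_v$, the linear function $2V_M-\tau$ is positive if $v_M=1$ and negative if $v_M=0$.

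Put $\mu'=\max_v\mu_v$ and $\mu''=\min_v\mu_v$. A curve as in the theorem reaches the levels $X\bullet S=n\mu_v$ for the first time in decreasing order of $v$. So $2V_M-\tau$ changes sign at least $2^M-1$ times along it. On a polygonal curve, the number of sign changes of a linear function is at most the number of segments. $\square$

## 4. Conclusions and future work

We have sharpened both results of [9]:

- The central path converges with a total movement that is bounded in terms of $n$ and its diameter alone. For bounded feasible sets, the worst-case length is $2^{\Theta(n^2)}$ times the diameter of the feasible set.
- Before it converges, the path can alternate $2^{\Omega(n^2)}$ times between two optimal solutions, or nearly fill a two-dimensional optimal set. By the diagonal case of Theorem 1.1, LO does not allow that many alternations.

Several questions remain open.

- Our constant $c$ is very small. Does $n^{-2}\log_2\Lambda(n)$ converge, and to what value?
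- How close is the factor $\binom Nm$ to the truth when $m$ is small compared with $N$?
- Can a path of comparable length be obtained with integer data of polynomial bit size?

## Appendix. The uniform convergence bound

We use the following special case of the multihomogeneous Bézout theorem. A solution of a square polynomial system is called nonsingular if the Jacobian is invertible there.

**Lemma A.1** (see [14]). *A system of $N$ polynomial equations on $\mathbb C^{N-m}\times\mathbb C^m$, each of degree at most one in each of the two groups of variables, has at most $\binom Nm$ nonsingular solutions.*

*Proof of Theorem 1.1.* The linear constraints of (P) and (D) confine $X$ and $S$ to affine spaces of dimensions $N-m$ and $m$, whose direction spaces are orthogonal. In particular,

$$(X(\mu)-X(\bar\mu))\bullet(S(\mu)-S(\bar\mu))=0,$$

that is,

$$X(\mu)\bullet S(\bar\mu)+X(\bar\mu)\bullet S(\mu)=n(\mu+\bar\mu).$$

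Since $X(\bar\mu)$ and $S(\bar\mu)$ are positive definite, the path is bounded on $(0,\bar\mu]$.

Let $\Pi$ be the orthogonal projection of $S^n$ onto the matrices of trace zero. For $t\in\mathbb R$, consider on the product of the two affine spaces the system

$$\Pi(XS+SX)=0,\qquad\ell(X,S)=t. \tag{17}$$

It consists of $(N-1)+1$ equations of the kind described in Lemma A.1. Every $\mu$ with $f(\mu)=t$ gives a solution, and different values of $\mu$ give different solutions. We claim that this solution is nonsingular if $f'(\mu)\ne0$.

At the central point $(X,S)$, define on the product of the direction spaces the linear map

$$\mathcal J(P,Q)=PS+SP+XQ+QX.$$

This map is injective. Indeed, in an orthonormal basis in which $X=\operatorname{diag}(x_i)$ and $S=\mu X^{-1}$, the equation $\mathcal J(P,Q)=0$ reads $Q_{ij}=-\mu P_{ij}/(x_ix_j)$. Together with $P\bullet Q=0$, this forces $P=Q=0$.

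Differentiating $XS+SX=2\mu I$ along the path gives $\mathcal J(X',S')=2I$. Hence the kernel of $\Pi\mathcal J$ is spanned by $(X',S')$. On this vector $\ell$ takes the value $f'(\mu)\ne0$, which proves the claim.

By Lemma A.1, for each $t$ there are at most $\binom Nm$ values of $\mu$ with $f(\mu)=t$ and $f'(\mu)\ne0$. Changing variables on each interval on which $f'\ne0$, we obtain

$$\int_0^{\bar\mu}|f'|\,d\mu=\int_{\mathbb R}\#\{\mu\in(0,\bar\mu):\ f(\mu)=t,\ f'(\mu)\ne0\}\,dt\le\binom Nm(\sup f-\inf f).$$

Apply this to the $N$ coordinates of $X$, or of $S$, in an orthonormal basis of $S^n$. The length of the curve is then at most $N\binom Nm\le N2^{N-1}\le2^{n^2}$ times its diameter. A curve of finite length has a limit, so the path converges.

If the data are diagonal, then so are $S(\mu)$ and $X(\mu)=\mu S(\mu)^{-1}$. The same argument applies in the $n$-dimensional space of diagonal matrices, with $n$ in place of $N$. $\square$
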